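# A Sharp, Size-Independent Convergence Threshold for Guided Variational Image Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural guided variational decomposition separates cartoon from texture by alternating a weight-predicting network with a weighted least-squares solve. For an image with $n$ pixels in $[0,1]$ and weights bounded below by $\omega$, the known convergence theorem allows a network Lipschitz constant of order $\omega^2/\sqrt n$. We prove global linear convergence up to order $\max\{\omega,\sqrt{\omega/n}\}$, with explicit constants. A single condition therefore covers all image sizes. We also show that this order is optimal among Lipschitz predictors. At a constant multiple of it, uniqueness can fail, the iteration can cycle, and on large images every black-box algorithm needs exponentially many network evaluations.

## 1. Introduction

Cartoon–texture decomposition writes an image $f\in\mathbb R^n$ as $f\approx c+t$, with $c$ piecewise smooth and $t$ oscillatory. Lanza, Morigi, Wen and Yang [1] take $t=-\nabla^\top\xi$ and compute $x=(c,\xi)$ from

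$$
\min_{c,\xi}\ \tfrac12\|c-\nabla^\top\xi-f\|_2^2+\tfrac{\lambda_1}{2}\|\nabla c\|_{W_1}^2+\tfrac{\lambda_2}{2}\|\xi\|_{W_2}^2. \tag{1.1}
$$

In their Neural Guided Variational Decomposition (NGVD), a network with a clipped sigmoid output predicts the diagonal matrices $W_1,W_2$ from the current iterate. Problem (1.1) is then solved again, and the two steps are repeated.

Their main result [1, Theorem 6.4] says that this iteration has a fixed point, and that it contracts on a ball if

$$
\mathcal Q:=\frac{(\lambda_1\|G\|^2+\lambda_2\|R\|^2)\,\kappa\,\|S\|\,\|f\|_2}{\alpha^2}<1. \tag{1.2}
$$

Here $\kappa$ bounds the Lipschitz constant of the network, and $S,G,R$ are the matrices of the three terms of (1.1). The coercivity constant $\alpha$ is comparable to the smallest admissible weight $\omega$. Since $\|f\|_2$ typically grows like $\sqrt n$, no $\kappa>0$ satisfies (1.2) for all image sizes.

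We show that $\mathcal Q$ can be replaced by

$$
q:=\kappa\,\min\left\{\frac{\|f-\bar f\|_2}{2\sqrt\alpha},\ \frac{4\sqrt\Lambda\,\operatorname{osc}f}{\alpha}\right\},\qquad \Lambda:=\max\{1,\lambda_1\}, \tag{1.3}
$$

where $\bar f$ is the constant image with the mean of $f$, and $\operatorname{osc}f=\max f-\min f$.

The contributions are the following.

- The iteration map is $q$-Lipschitz on the whole space, and $q\le\frac12\omega\sqrt\alpha\,\mathcal Q$ always holds. For images in $[0,1]^n$, $q$ is bounded independently of $n$.
- If $q<1$, the fixed point is stable under perturbations of $f$, with the weights allowed to react. For networks with a bounded receptive field, convergence and stability hold pixel by pixel, uniformly in $n$.
- The resulting threshold $\kappa\asymp\max\{\omega,\sqrt{\omega/n}\}$ is optimal in both $n$ and $\omega$. At this scale the iteration can simulate arbitrary Lipschitz maps of a cube.

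Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the convergence results and Section 5 their sharpness. Section 6 concludes. The longer proofs are in Appendix A.

## 2. Related Work

Solution-dependent weights were treated as a fixed-point problem for total variation by Lenzen and Berger [3]. Lenzen, Lellmann, Becker and Schnörr [4] proved uniqueness independently of the image size for a class of such problems, posed as quasi-variational inequalities. Learned weights for $\ell_1$ penalties appear in [5]. Stability for weights computed once from the data is studied in [6].

For quadratic penalties, the closest results are those of [1] and of Pourya, Kobler, Unser and Neumayer [2, Theorems 4.3 and 4.4], on which [1] builds. Both Lipschitz bounds are proportional to a Euclidean norm of the data divided by the square of the coercivity constant. The authors of [2] describe their estimate as very conservative. We know of no size-independent bound or matching lower bound for these schemes.

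Our upper bound uses conjugation by exponential weights, an idea of Combes and Thomas [7]. It is closely related to the decay of inverses of band matrices [8] and to $L^p$ estimates for finite element projections [9]. Weighted least-squares solutions also obey bounds that do not depend on the weights [10], but those bounds depend on the matrix, and hence on $n$.

Exponential query lower bounds for Brouwer fixed points go back to Hirsch, Papadimitriou and Vavasis [11]. We use the Euclidean version due to Rubinstein [12]. The new ingredient in our lower bound is a weight pattern that makes (1.1) as sensitive as our upper bound permits.

## 3. The spatially adaptive quadratic model

Pixels are the points of a rectangle in $\mathbb Z^2$ with both sides at least $2$. The matrix $\nabla\in\mathbb R^{2n\times n}$ consists of horizontal and vertical forward differences. As in [1], the last difference on each grid line is repeated. We call the rows of $\nabla$ *edges*.

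If $D$ is the one-dimensional difference matrix, the absolute row sums of $DD^\top$ are at most $5$. Hence $\|\nabla\|^2\le10$. Norms without a subscript are Euclidean or spectral.

For $x=(c,\xi)\in\mathbb R^{3n}$, put

$$
Sx=c-\nabla^\top\xi,\qquad Gx=\nabla c,\qquad Rx=\xi,\qquad Kx=(\sqrt{\lambda_1}\,Gx,\ \sqrt{\lambda_2}\,Rx).
$$

The parameters $\lambda_1,\lambda_2>0$ and $0<\omega\le\omega_{\max}<1$ are fixed; $\omega$ is the $\omega_{\min}$ of [1]. A vector $w\in[\omega,\omega_{\max}]^{4n}$ is called *admissible*. With $W=\operatorname{diag}(w)=\operatorname{diag}(W_1,W_2)$, define

$$
B=B(w)=\begin{bmatrix}S\\ W^{1/2}K\end{bmatrix},\qquad A=A(w)=B^\top B,\qquad \alpha=\lambda_{\min}\big(A(\omega\mathbf 1)\big).
$$

This is the constant $\alpha$ in (1.2).

**Proposition 3.1.** *For every image size,*

$$
\Big(1+\frac{11}{\lambda_2\omega}\Big)^{-1}\le\alpha\le\min\{1,\lambda_2\omega\}. \tag{3.1}
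$$

*If $w$ is admissible and $Ax=B^\top g$, then*

$$
\sqrt\alpha\,\|x\|\le\|Bx\|\le\|g\|. \tag{3.2}
$$

*Proof.* For the upper bound, test with $(\mathbf 1,0)$ and with $(0,\xi)$, where $0\ne\xi\in\ker\nabla^\top$.

For the lower bound, let $b=\lambda_2\omega$. From $\|c\|\le\|Sx\|+\sqrt{10}\|\xi\|$ and Cauchy–Schwarz, $\|c\|^2\le(1+10/b)\|Bx\|^2$. Also $\|\xi\|^2\le\|Bx\|^2/b$. Adding these proves (3.1).

Finally, $A(w)\succeq\alpha I$, and $Bx$ is the orthogonal projection of $g$ onto the range of $B$. This gives (3.2). ∎

The solution of (1.1) is $X(w,f):=A(w)^{-1}S^\top f$, which is the case $g=(f,0)$. Since $K(\mathbf 1,0)=0$,

$$
X(w,f+s\mathbf 1)=X(w,f)+(s\mathbf 1,0)\qquad(s\in\mathbb R). \tag{3.3}
$$

## 4. Convergence Analysis

### 4.1. Fixed-Point Formulation and the Weight Predictor

Given a predictor $\mathcal W$ with admissible values, NGVD is the iteration

$$
x_k=\mathcal T_f(x_{k-1}),\qquad \mathcal T_f(x):=X(\mathcal W(x),f).
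$$

Its standard starting point is $x_0=(f,0)$. Let $\phi(s)$ be the sigmoid $1/(1+e^{-s})$ clipped to $[\omega,\omega_{\max}]$, applied entrywise. Following the architecture of [1], we assume

$$
\mathcal W=\phi\circ\mathcal N,\qquad \mathcal N:\mathbb R^{3n}\to\mathbb R^{4n},\qquad\|\mathcal N(x)-\mathcal N(y)\|\le\kappa\|x-y\|. \tag{H}
$$

The layerwise spectral bound used in [1, Proposition 6.1] is a Euclidean Lipschitz bound of this kind. The logarithm of the sigmoid has derivative in $(0,1)$, so

$$
|\log\phi(s)-\log\phi(s')|\le|s-s'|. \tag{4.1}
$$

### 4.2. Localized Norms and Computable Constants

Each coordinate $i$ of the vectors above belongs to a pixel or an edge. Let $\pi_i\in\frac12\mathbb Z^2$ be that pixel or the midpoint of that edge. For $o\in\frac12\mathbb Z^2$ and $\nu>0$, define

$$
E=\operatorname{diag}\big(e^{-\nu|\pi_i-o|_1}\big),\qquad \varepsilon=\varepsilon(\nu)=\sqrt{10\Lambda/\alpha}\,\big(e^{\nu/2}-1\big).
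$$

We use the letter $E$ on each of the coordinate spaces. We say that $\mathcal N$ has *range* $\rho$ if output $i$ depends only on inputs $j$ with $|\pi_i-\pi_j|_1\le\rho$. Finally, set

$$
M(f)=\min\Big\{\tfrac12\|f-\bar f\|,\ 4\sqrt{\Lambda/\alpha}\,\operatorname{osc}f\Big\},
$$

so that $q=\kappa M(f)/\sqrt\alpha$.

### 4.3. Theoretical Results

The first lemma localizes (3.2). The second bounds the energy carried by a single edge.

**Lemma 4.1.** *Let $w$ be admissible, $Ax=B^\top g$ and $\varepsilon<1/\sqrt2$. Then*

$$
(1-\varepsilon)\sqrt\alpha\,\|Ex\|\le\|EBx\|\le\frac{\|Eg\|}{1-2\varepsilon^2}.
$$

**Lemma 4.2.** *For every admissible $w$, the solution $x=X(w,f)$ satisfies*

$$
\|W^{1/2}Kx\|_2\le\tfrac12\|f-\bar f\|_2,\qquad \|W^{1/2}Kx\|_\infty\le M(f).
$$

**Theorem 4.3 (Lipschitz bound).**

(a) *Under* (H), *the map $\mathcal T_f$ is $q$-Lipschitz on $\mathbb R^{3n}$, and $q\le\frac12\omega\sqrt\alpha\,\mathcal Q$.*

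(b) *Suppose only that $\|\mathcal W(x)-\mathcal W(y)\|_\infty\le L_{\mathcal W}\|x-y\|$ on some set. Then $\mathcal T_f$ is Lipschitz on that set with constant*

$$
\frac{L_{\mathcal W}\|f-\bar f\|}{2\omega\sqrt\alpha}.
$$

*This is at most $\sqrt\alpha/2$ times the constant obtained under the same hypothesis in* [1, Theorem 6.3], *which is $\mathcal Q$ with $L_{\mathcal W}$ in place of $\kappa$.*

**Theorem 4.4 (Global, size-independent convergence).** *Assume* (H).

(a) *$\mathcal T_f$ has a fixed point. Every fixed point has norm at most $\|f\|/\sqrt\alpha$.*

(b) *If $q<1$, the fixed point $x_\star$ is unique, and for every $x_0\in\mathbb R^{3n}$,*

$$
\|x_k-x_\star\|\le q^k\|x_0-x_\star\|.
$$

*In particular, this holds for all image sizes and all $f\in[0,1]^n$ as soon as*

$$
4\kappa\sqrt\Lambda\,\Big(1+\frac{11}{\lambda_2\omega}\Big)<1. \tag{4.2}
$$

(c) *Suppose that $\mathcal N$ has range $\rho$ and that $q\le q_0<q_1<1$. Then*

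$$
\|x_k-x_\star\|_\infty\le Cq_1^k\|x_0-x_\star\|_\infty,\qquad \|x_\star\|_\infty\le C\|f\|_\infty,
$$

*where $C$ depends only on $q_0,q_1,\rho,\lambda_1,\lambda_2,\omega$.*

The stability estimate [1, Proposition 6.5] keeps the weights frozen. The next result concerns the nonlinear fixed point. Its first part follows the argument of [2, Theorem 4.4], with $\alpha^{-1/2}$ in place of $\|S\|/\alpha$.

**Proposition 4.5 (Stability and locality).** *Assume* (H) *and $q<1$ for the image $f$. Let $f'$ be any image and $x_\star'$ any fixed point of $\mathcal T_{f'}$, with the same $\lambda_1,\lambda_2$ and $\mathcal N$. Then*

$$
\|x_\star-x_\star'\|\le\frac{\|f-f'\|}{(1-q)\sqrt\alpha}.
$$

*In the setting of Theorem 4.4(c), there are $C,\nu>0$, depending only on the parameters listed there, such that for every coordinate $i$,*

$$
|(x_\star-x_\star')_i|^2\le C\sum_p e^{-2\nu|p-\pi_i|_1}\,|f_p-f'_p|^2 .
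$$

To compare magnitudes, take $\lambda_1=1$ and $\lambda_2=0.2$, with the values $\alpha\approx0.002$ and $\|S\|\approx3$ reported in [1] for $\omega=0.01$. Then

$$
\mathcal Q\approx6\cdot10^6\,\kappa\|f\|,\qquad q\approx\kappa\min\{11\,\|f-\bar f\|,\ 2000\operatorname{osc}f\}.
$$

## 5. Sharpness of the Threshold

In this section $\lambda_1,\lambda_2,\omega_{\max}$ are fixed, and all constants depend only on them. We consider $m\times m$ images with

$$
n=m^2,\qquad \omega\le\omega_0,\qquad m\ge3\log_2(1/\omega), \tag{5.1}
$$

where $\omega_0>0$ is a sufficiently small constant. Put

$$
\kappa_\star=\max\{\omega,\sqrt{\omega/n}\},\qquad P=\min\{m,\lceil\omega^{-1/2}\rceil\},\qquad N=\lfloor m/P\rfloor^2 .
$$

**Theorem 5.1 (Simulation of arbitrary maps).** *Under* (5.1) *there are an image $f\in[0,1]^n$ and maps*

$$
\Phi:[0,1]^N\to\mathbb R^{3n},\qquad \Psi:\mathbb R^{3n}\to[0,1]^N,\qquad h:[0,1]^N\to\mathbb R^{4n}
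$$

*with $\Psi\circ\Phi=\mathrm{id}$, $\operatorname{Lip}\Psi\le C\kappa_\star$ and $\operatorname{Lip}h\le2$, such that the following holds. For every $F:[0,1]^N\to[0,1]^N$, the choice $\mathcal N=h\circ F\circ\Psi$ gives*

$$
\mathcal T_f=\Phi\circ F\circ\Psi .
$$

We combine this with the following theorem of Rubinstein [12, Theorem 3.2 and Corollary 4.4]; see [13, Section 5] for this formulation. There are absolute constants $L_0,\delta_0>0$ such that, for $L_0$-Lipschitz maps $F:[0,1]^N\to[0,1]^N$, finding $y$ with $\|F(y)-y\|\le\delta_0\sqrt N$ requires $2^{\Omega(N)}$ evaluations of $F$ in the worst case.

**Corollary 5.2 (Optimal threshold).** *There are constants $0<C_-<C_+$ such that the following holds under* (5.1).

(a) *If $\kappa\le C_-\kappa_\star$, then $\mathcal T_f$ is a $\frac12$-contraction for every $f\in[0,1]^n$ and every predictor satisfying* (H).

(b) *For the image of Theorem 5.1, some predictor with $\kappa\le C_+\kappa_\star$ yields a continuum of fixed points. For another such predictor, the iterates from $x_0=(f,0)$ alternate forever between two distinct points.*

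(c) *Let $n\omega$ be sufficiently large. Suppose an algorithm accesses $\mathcal N$ only through its values and, for this image and every predictor with $\kappa\le C_+\kappa_\star$, finds $x$ with $\|\mathcal T_f(x)-x\|\le\sqrt n$. Then it needs $2^{\Omega(n\omega)}$ evaluations in the worst case.*

*Proof.* (a) By (3.1), $\alpha$ is comparable to $\omega$. Since $\|f-\bar f\|\le\sqrt n$ and $\operatorname{osc}f\le1$, (1.3) gives $q\le C\kappa/\kappa_\star$.

(b) For $F=\mathrm{id}$, every $\Phi(y)$ is a fixed point, and $\Phi$ is injective.

For the cycle, let $y^0=\Psi(x_0)$, so that $x_k=\Phi(F^k(y^0))$ for $k\ge1$. Take $F(y)=(\chi(y_1),0,\dots,0)$, where

$$
\chi(s)=\min\{1,2-2s\}\ \text{ if } y^0_1\le\tfrac12,\qquad \chi(s)=\max\{0,1-2s\}\ \text{ otherwise}.
$$

The function $\chi$ is $2$-Lipschitz, sends $y_1^0$ into $\{0,1\}$, and exchanges $0$ and $1$.

(c) Here $\kappa_\star=\omega$ and $N\ge n\omega/16$. Let $F$ be $L_0$-Lipschitz. Then $\mathcal N=h\circ F\circ\Psi$ has $\kappa\le2CL_0\kappa_\star$, and one value of $\mathcal N$ costs one value of $F$. If the algorithm returns $x$, then $y=\Psi(x)$ satisfies

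$$
\|F(y)-y\|=\|\Psi(\mathcal T_f(x))-\Psi(x)\|\le C\omega\sqrt n\le4C\sqrt\omega\,\sqrt N .
$$

For small $\omega_0$ this is at most $\delta_0\sqrt N$, and Rubinstein's theorem applies. ∎

Theorem 4.3(b) also has the optimal order. For $m\le\omega^{-1/2}$ and $F=\mathrm{id}$, the predictor built in Appendix A.5 has $L_{\mathcal W}\le C\omega^{3/2}/\sqrt n$. The bound of Theorem 4.3(b) is then at most a constant, while $\operatorname{Lip}\mathcal T_f\ge1$.

## 6. Conclusion

The largest network Lipschitz constant that guarantees convergence of NGVD on all images in $[0,1]^n$ has order $\max\{\omega,\sqrt{\omega/n}\}$ in the range (5.1). In particular, it does not tend to zero as the image grows.

The sharpness is up to constants and for small $\omega$. It refers to the class of all predictors satisfying (H), with separate horizontal and vertical weights as in the theory of [1]. Isotropic or translation-equivariant predictors might admit a larger threshold. As in [1], the analysis assumes exact inner solves, and we do not claim that a network trained without normalization has $q<1$. Corollary 5.2 shows that a guarantee far beyond ours must use more about the network or the image than the Lipschitz constant and the range of grey values.

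## Appendix A. Proofs and technical estimates

### A.1. Proof of Lemma 4.1

We start with an auxiliary estimate.

**Lemma A.1.** *Let $J$ be a real matrix with $J_{ij}=0$ whenever $|\pi_i-\pi_j|_1>\rho$. Then*

$$
\|E^{\pm1}JE^{\mp1}-J\|\le(e^{\nu\rho}-1)\|J\|.
$$

*Proof.* Write $E=\operatorname{diag}(e^{\psi_i})$. For real unit vectors $u,v$, set

$$
\varphi(\theta)=\sum_{i,j}u_iJ_{ij}v_j\,e^{\mathrm i\theta(\psi_i-\psi_j)}.
$$

This entire function has exponential type at most $\nu\rho$. On the real line it is bounded by $\|J\|$, because the conjugation is then unitary. Bernstein's inequality [14, Chapter 11] gives $|\varphi^{(k)}(0)|\le(\nu\rho)^k\|J\|$. Summing the Taylor series of $\varphi(\mp\mathrm i)-\varphi(0)$ proves the claim. ∎

Now let $B_\pm=E^{\pm1}BE^{\mp1}$. Diagonal blocks commute with $E$. The blocks $\nabla$ and $\nabla^\top$ satisfy Lemma A.1 with $\rho=\frac12$. Therefore, for every $y=(c,\xi)$,

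$$
\|(B_\pm-B)y\|^2\le10(e^{\nu/2}-1)^2\big(\|\xi\|^2+\lambda_1\|c\|^2\big)\le\varepsilon^2\alpha\|y\|^2\le\varepsilon^2\|By\|^2. \tag{A.1}
$$

Take $y=Ex$, which we may assume is nonzero. Then $B_+y=EBx$, and (A.1) gives $\|EBx\|\ge(1-\varepsilon)\sqrt\alpha\|Ex\|$.

By (A.1), each of $B_\pm y$ is nonzero and makes an angle at most $\arcsin\varepsilon$ with $By$. Hence

$$
\langle B_-y,B_+y\rangle\ge\cos(2\arcsin\varepsilon)\|B_-y\|\|B_+y\|=(1-2\varepsilon^2)\|B_-y\|\|B_+y\|.
$$

On the other hand, the normal equation gives

$$
\langle B_-y,\ B_+y-Eg\rangle=\langle E^2x,\ B^\top(Bx-g)\rangle=0.
$$

So $\langle B_-y,B_+y\rangle\le\|B_-y\|\|Eg\|$, and the second inequality follows. ∎

### A.2. Proof of Lemma 4.2

By (3.3), subtracting a constant from $f$ does not change $Kx$. Testing the normal equation with $x$ gives

$$
\|W^{1/2}Kx\|^2=\langle Sx,f-Sx\rangle\le\tfrac14\|f\|^2.
$$

Applied to $f-\bar f$, this proves the first bound.

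For $s\in\frac12\mathbb Z$, the sum $\sum_{k\in\mathbb Z}e^{-2\nu|k-s|}$ equals $\coth\nu$ or $1/\sinh\nu$, so it is at most $\coth\nu$. Each edge midpoint carries at most two edges. Thus, for $f\in\mathbb R^n$ and $z\in\mathbb R^{3n}$,

$$
\|Ef\|\le\coth\nu\,\|f\|_\infty,\qquad \|Ez\|\le\sqrt5\,\coth\nu\,\|z\|_\infty. \tag{A.2}
$$

Choose $\nu$ by

$$
e^{\nu/2}=1+\tau,\qquad \tau=\sqrt{\alpha/(60\Lambda)}. \tag{A.3}
$$

Then $\varepsilon^2=1/6$. Since $\alpha\le1\le\Lambda$,

$$
\coth\nu=1+\frac{2}{(1+\tau)^4-1}\le1+\frac1{2\tau}\le(1+\sqrt{15})\sqrt{\Lambda/\alpha}.
$$

Shift $f$ so that $\|f\|_\infty=\frac12\operatorname{osc}f$. For a coordinate $j$ of $W^{1/2}Kx$, centre $E$ at $\pi_j$. Lemma 4.1 and (A.2) give

$$
|(W^{1/2}Kx)_j|\le\|EBx\|\le\tfrac32\|Ef\|\le\tfrac34(1+\sqrt{15})\sqrt{\Lambda/\alpha}\,\operatorname{osc}f .
$$

The numerical factor is less than $4$. Together with the first bound, this proves $\|W^{1/2}Kx\|_\infty\le M(f)$. ∎

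### A.3. Proof of Theorem 4.3

Fix $x,y$, and let $\delta=\log\mathcal W(y)-\log\mathcal W(x)$ entrywise. Write $\odot$ for the entrywise product. The weights $w_\theta=\mathcal W(x)\odot e^{\theta\delta}$ are admissible for $0\le\theta\le1$. The smooth curve $z_\theta=X(w_\theta,f)$ joins $\mathcal T_f(x)$ to $\mathcal T_f(y)$.

Differentiating the normal equation gives

$$
A(w_\theta)\dot z_\theta=B(w_\theta)^\top g_\theta,\qquad g_\theta=\big(0,\ -\delta\odot W_\theta^{1/2}Kz_\theta\big). \tag{A.4}
$$

By (3.2), $\|\dot z_\theta\|\le\|g_\theta\|/\sqrt\alpha$.

In case (a), Lemma 4.2 and (4.1) yield

$$
\|g_\theta\|\le M(f)\|\delta\|_2\le M(f)\,\kappa\|x-y\|.
$$

In case (b), the logarithm is $1/\omega$-Lipschitz on $[\omega,\infty)$, so

$$
\|g_\theta\|\le\tfrac12\|f-\bar f\|\,\|\delta\|_\infty\le\frac{L_{\mathcal W}}{2\omega}\|f-\bar f\|\,\|x-y\|.
$$

Integration in $\theta$ proves both Lipschitz bounds.

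Finally, $\|S\|\ge1$, $\|R\|=1$ and $\alpha\le\lambda_2\omega$ imply $\mathcal Q\ge\kappa\|f\|/(\omega\alpha)$. Since $\|f-\bar f\|\le\|f\|$, both comparisons follow. ∎

### A.4. Proofs of Theorem 4.4 and Proposition 4.5

**Existence and convergence.** By (3.2), the continuous map $\mathcal T_f$ sends $\mathbb R^{3n}$ into the closed ball of radius $\|f\|/\sqrt\alpha$. Brouwer's theorem gives (a), as in [1]. Banach's theorem and Theorem 4.3 give (b). By (3.1), the left side of (4.2) bounds $q$ for $f\in[0,1]^n$.

**Pixelwise convergence.** Suppose first that $\mathcal N$ is smooth. Its Jacobian $J$ satisfies the hypothesis of Lemma A.1, so $\|EJE^{-1}\|\le e^{\nu\rho}\kappa$. Integrating along a segment gives

$$
\|E(\mathcal N(x)-\mathcal N(y))\|\le e^{\nu\rho}\kappa\|E(x-y)\|.
$$

Mollification preserves the range and the Lipschitz bound, so this inequality holds for every $\mathcal N$ of range $\rho$ satisfying (H).

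In (A.4) we have $\|Eg_\theta\|\le M(f)\|E\delta\|$. Lemma 4.1 and (4.1) now give

$$
\|E(\mathcal T_f(x)-\mathcal T_f(y))\|\le\frac{q\,e^{\nu\rho}}{(1-\varepsilon)(1-2\varepsilon^2)}\,\|E(x-y)\|. \tag{A.5}
$$

By (3.1), we can choose $\nu>0$, depending only on the stated parameters, so that $\varepsilon\le\frac12$ and the factor in (A.5) is at most $q_1$. Centre $E$ at $\pi_i$. Then (A.2) gives

$$
|(x_k-x_\star)_i|\le q_1^k\|E(x_0-x_\star)\|\le\sqrt5\,\coth\nu\;q_1^k\|x_0-x_\star\|_\infty .
$$

For this $\nu$, Lemma 4.1 also gives

$$
\|EX(w,f)\|\le4\alpha^{-1/2}\|Ef\| \tag{A.6}
$$

for all admissible $w$ and all images $f$. With (A.2) and (3.1), this bounds $\|x_\star\|_\infty$ and proves (c).

**Stability.** Since $X$ is linear in the image,

$$
x_\star-x_\star'=\mathcal T_f(x_\star)-\mathcal T_f(x_\star')+X(\mathcal W(x_\star'),f-f').
$$

Theorem 4.3 and (3.2) give the first claim of Proposition 4.5. Using (A.5) and (A.6) instead gives

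$$
(1-q_1)\|E(x_\star-x_\star')\|\le4\alpha^{-1/2}\|E(f-f')\|.
$$

Centring $E$ at $\pi_i$ gives the second claim. ∎

### A.5. Proof of Theorem 5.1

Choose $N$ disjoint $P\times P$ tiles forming a square array in the image. In each tile we build an amplifier. It accumulates a bounded signal along $L$ rows, doubles it repeatedly, ties the rows together, and doubles it repeatedly again. The weight of one output edge then has a large effect on the solution.

Let $L=4^s$ and $H=2^d$, where the integers $s,d$, to be chosen later, satisfy

$$
s\ge1,\qquad d\ge2s,\qquad 2L+3d\le P. \tag{A.7}
$$

**Blocks.** In each of the first $L$ rows of a tile, form consecutive blocks $Z_{i,1},Z_{i,2},\dots$ of pixels, starting from the left. Their sizes are:

- $1$ for $j=1$;
- $2$ for $2\le j\le L$;
- $3$ for $L<j\le L+s$;
- $3$ for $L+s<j\le L+d$, in row $i=1$ only.

Every other pixel of the image is a block by itself. Let $p_{i,j}$ be the rightmost pixel of $Z_{i,j}$. Put $p_*=p_{1,L+d}$, and let $p_*^+$ be its right neighbour. By (A.7), $p_*^+$ lies in the tile.

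**Edges.** Call an edge *sealed* if it joins different blocks. Call the following edges *rigid*:

- for each $Z_{i,j}$ with $j\ge2$, the edges of the horizontal path from $p_{i,j-1}$ to the left neighbour of $p_{i,j}$;
- the vertical edges from $p_{i,L+s}$ to $p_{i+1,L+s}$, for $1\le i<L$.

In tile $a$, let $e_a$ be one edge joining $p_*$ and $p_*^+$. It is not rigid. For $z=(c,\xi)$, define $\ell_a(z)=(-1)^d\big(c(p_*)-c(p_*^+)\big)$ and

$$
[z]_a^2=\sum_{p}(Sz)_p^2+\sum_{e\text{ rigid}}(\nabla c)_e^2+\sum_{e\text{ sealed}}\xi_e^2 .
$$

These sums run over the pixels of tile $a$ and the edges with an endpoint in it.

**Lemma A.2.**

(i) *For all $z$, $|\ell_a(z)|\le27H\,[z]_a$.*

(ii) *There is $v_a=(c,\xi)$, supported in tile $a$, with $\nabla c=0$ on rigid edges and $\xi=0$ on sealed edges, such that*

$$
\ell_a(v_a)=HL,\qquad\|v_a\|\le5HL .
$$

*Moreover, $f_a:=Sv_a$ equals $\pm1$ at $L^2$ pixels of the tile and vanishes elsewhere.*

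*Proof.* (i) For a block $Z$ in the tile, let $\sigma_Z=\sum_{p\in Z}c(p)$. Let $\xi'$ be the restriction of $\xi$ to the sealed edges touching the tile. The vector $\nabla\mathbf 1_Z$ is supported on these edges, so $\sigma_Z=\sum_{p\in Z}(Sz+\nabla^\top\xi')_p$. Blocks have at most three pixels. Hence

$$
\sum_Z\sigma_Z^2\le3(1+10)\,[z]_a^2=33\,[z]_a^2. \tag{A.8}
$$

Put $u_{i,j}=c(p_{i,j})$, $u_{i,0}=0$ and $\mu_j=|Z_{i,j}|-1$, and define

$$
\eta_{i,j}=u_{i,j}+\mu_ju_{i,j-1}. \tag{A.9}
$$

According to the size of the block, $\sigma_{Z_{i,j}}-\eta_{i,j}$ equals $0$, $\Delta_1$ or $2\Delta_1+\Delta_2$. Here $\Delta_1,\Delta_2$ are the successive differences of $c$ along the rigid path of that block. These paths have no edge in common, so

$$
\|\eta\|\le(\sqrt{33}+\sqrt5)\,[z]_a\le8\,[z]_a .
$$

Solving (A.9) expresses $u_{i,L+s}$ as a combination of $\eta_{i,1},\dots,\eta_{i,L+s}$ with coefficients of modulus at most $2^s=\sqrt L$. Over all rows there are at most $2L^2$ terms. By Cauchy–Schwarz,

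$$
\Big|\frac1L\sum_{i=1}^Lu_{i,L+s}\Big|\le\sqrt{2L}\,\|\eta\|\le12\sqrt L\,[z]_a .
$$

The vertical rigid edges give $|u_{1,L+s}-u_{i,L+s}|\le\sqrt L\,[z]_a$ for every $i$. Thus $|u_{1,L+s}|\le13\cdot2^s[z]_a$. The remaining $d-s$ steps of (A.9) in the first row yield

$$
|c(p_*)|\le2^{d-s}\big(|u_{1,L+s}|+\|\eta\|_\infty\big)\le21H\,[z]_a .
$$

The pixel $p_*^+$ is a block by itself, so (A.8) gives $|c(p_*^+)|\le6[z]_a$. This proves (i).

(ii) Set $u_j=(-1)^jj$ for $1\le j\le L$, and $u_{L+k}=(-2)^kL$ for $k\ge1$. Note that $u_L=L$, because $L$ is even. On $Z_{i,j}$, let $c=u_j$ at $p_{i,j}$ and $c=u_{j-1}$ at the other pixels. Let $c=0$ elsewhere. Then $\nabla c=0$ on rigid edges, and $(-1)^d(c(p_*)-c(p_*^+))=HL$.

Let $f_a(p_{i,j})=(-1)^j$ for $i,j\le L$, and $f_a=0$ elsewhere. The identities

$$
u_1=-1,\qquad u_{j-1}+u_j=(-1)^j\ \ (2\le j\le L),\qquad 2u_{j-1}+u_j=0\ \ (j>L)
$$

show that $c-f_a$ has sum zero on every block. Hence $c-f_a=\nabla^\top\xi$ for a field $\xi$ supported on edges inside blocks. With $v_a=(c,\xi)$, we get $Sv_a=f_a$.

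Up to sign, the entries of $\xi$ are partial sums of $c-f_a$ within a block. On $Z_{i,j}$ they have modulus at most $|u_j|$. So this block contributes at most $5u_j^2$ to $\|v_a\|^2$. Using $L\le H$,

$$
\|v_a\|^2\le5\Big(L^4+\tfrac43L^4+\tfrac43H^2L^2\Big)\le25H^2L^2 .\qquad∎
$$

We now prove the theorem.

**Parameters and weights.** Let $\gamma\in(0,1]$ be a constant fixed below. Let $H$ be the largest power of $2$ not exceeding $\gamma\omega^{-1/2}$. Let $L$ be the largest power of $4$ not exceeding $\min\{H,P/4\}$. Once $\gamma$ is fixed, take $\omega_0$ so small that

$$
H\ge4,\qquad P\ge\max\{16,\ 3\log_2(1/\omega)\},\qquad 2\omega\le\min\{\omega_{\max},\tfrac12\}.
$$

Then $2L\le P/2$ and $3d\le P/2$, so (A.7) holds. Moreover,

$$
HL\ge\frac{\gamma^2}{32}\,\omega^{-1/2}\min\{\omega^{-1/2},m\}=\frac{\gamma^2}{32\,\kappa_\star}. \tag{A.10}
$$

For $y\in[0,1]^N$, define admissible weights $w(y)$ as follows:

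- $W_1=\omega_{\max}$ on rigid edges, and $W_2=\omega_{\max}$ on sealed edges;
- $W_1=\omega(1+y_a)$ on $e_a$;
- all other weights equal $\omega$.

Put $v=\sum_av_a$, $f^\circ=Sv=\sum_af_a$ and $x(y)=X(w(y),f^\circ)$.

For $\zeta\in\mathbb R^N$, let $v_\zeta=\sum_a\zeta_av_a$. The $v_a$ have disjoint supports, and $Kv_\zeta$ is supported where $w(y)\le2\omega$. With $\lambda_+=\max\{10\lambda_1,\lambda_2\}\ge\|K\|^2$, Lemma A.2(ii) gives

$$
\|W^{1/2}Kv_\zeta\|^2\le50\lambda_+\omega H^2L^2\|\zeta\|^2\le50\lambda_+\gamma^2L^2\|\zeta\|^2. \tag{A.11}
$$

**Every output is large.** Fix $y$ and a tile $a$. Since $f^\circ=Sv$,

$$
A\,(v-x(y))=B^\top g,\qquad g=\sum_bg_b,\qquad g_b=(0,W^{1/2}Kv_b).
$$

Take $\nu$ from (A.3) and centre $E$ at a pixel $o$ of tile $a$. By (3.1), $\nu$ is comparable to $\sqrt\omega$. Hence $\nu P$ is bounded above by a constant. If $N>1$, then $P=\lceil\omega^{-1/2}\rceil$, and $\nu P$ is also bounded below by a positive constant.

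If tile $b$ has offset $(i,j)$ from tile $a$ in the array, then $g_b$ is supported at distance at least $P(|i|+|j|-2)$ from $o$. Summing over $b$ and using (A.11) gives $\|Eg\|\le C_1\gamma L$. Here $C_1$ does not depend on $\gamma$. For $N=1$, the sum has a single term.

Let $\beta=\min\{1,\lambda_1\omega_{\max},\lambda_2\omega_{\max}\}$. All coordinates occurring in $[\cdot]_a$ lie within distance $2P$ of $o$. Therefore $[z]_a\le\beta^{-1/2}e^{2\nu P}\|EBz\|$. Lemmas A.2(i) and 4.1 yield

$$
|\ell_a(x(y))-HL|\le27H\,\beta^{-1/2}e^{2\nu P}\cdot\tfrac32\|Eg\|\le C_2\gamma HL,
$$

with $C_2$ independent of $\gamma$. Fix $\gamma$ so that $C_2\gamma\le\frac12$ and $50\lambda_+\gamma^2\le1$. Then

$$
\ell_a(x(y))\ge HL/2\qquad\text{for all }a\text{ and }y. \tag{A.12}
$$

**The map $y\mapsto x(y)$ expands distances.** Let $U$ be the matrix with rows $\ell_a$. Then $\|U\|=\sqrt2$ and $Uv_\zeta=HL\zeta$. Write $A=A(w(y))$. Since $\|Sv_\zeta\|=L\|\zeta\|$, (A.11) gives $v_\zeta^\top Av_\zeta\le2L^2\|\zeta\|^2$. By Cauchy–Schwarz,

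$$
H^2L^2\|\zeta\|^4=(\zeta^\top Uv_\zeta)^2\le(\zeta^\top UA^{-1}U^\top\zeta)\,(v_\zeta^\top Av_\zeta).
$$

Thus $UA^{-1}U^\top\succeq\frac12H^2I$.

For $y'\in[0,1]^N$, we have $A(w(y'))-A=\lambda_1\omega\,U^\top\operatorname{diag}(y'-y)\,U$. Subtracting the two normal equations gives

$$
U\big(x(y)-x(y')\big)=\lambda_1\omega\;UA^{-1}U^\top\big((y'-y)\odot Ux(y')\big).
$$

Using (A.12), then $\omega H^2\ge\gamma^2/4$ and (A.10), we obtain

$$
\sqrt2\,\|x(y)-x(y')\|\ge\frac{\lambda_1\omega H^2}{4}\,HL\,\|y-y'\|\ge\frac{\lambda_1\gamma^4}{512\,\kappa_\star}\,\|y-y'\|. \tag{A.13}
$$

**Construction of the maps.** Let $f=(f^\circ+\mathbf 1)/2\in[0,1]^n$ and $\Phi(y)=X(w(y),f)$. By (3.3), $\Phi(y)=\frac12\big(x(y)+(\mathbf 1,0)\big)$. By (A.13), $\Phi$ is injective, and its inverse is $C\kappa_\star$-Lipschitz on the image of $\Phi$.

Kirszbraun's theorem [15] extends a Lipschitz map from a subset of one Euclidean space into another to the whole space, with the same constant. Let $\Psi$ be such an extension of $\Phi^{-1}$, followed by the projection onto $[0,1]^N$. Then $\Psi\circ\Phi=\mathrm{id}$ and $\operatorname{Lip}\Psi\le C\kappa_\star$.

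Finally, let $h(y)=\log\big(w(y)/(1-w(y))\big)$ entrywise. Only one entry depends on $y_a$, and its derivative is

$$
\frac{1}{(1+y_a)\,\big(1-\omega(1+y_a)\big)}\le2 .
$$

So $\operatorname{Lip}h\le2$, and $\phi(h(y))=w(y)$. For $\mathcal N=h\circ F\circ\Psi$ we conclude that

$$
\mathcal T_f(x)=X\big(w(F(\Psi(x))),f\big)=\Phi(F(\Psi(x))).\qquad∎
$$

## References

[1] A. Lanza, S. Morigi, Y. Wen and L. Yang, *Guided variational network for image decomposition*, arXiv:2601.04999, 2026.

[2] M. Pourya, E. Kobler, M. Unser and S. Neumayer, *DEALing with image reconstruction: Deep attentive least squares*, ICML 2025; arXiv:2502.04079.

[3] F. Lenzen and J. Berger, *Solution-driven adaptive total variation regularization*, SSVM 2015.

[4] F. Lenzen, J. Lellmann, F. Becker and C. Schnörr, *Solving quasi-variational inequalities for image restoration with adaptive constraint sets*, SIAM J. Imaging Sci. 7 (2014).

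[5] M. Pourya, S. Neumayer and M. Unser, *Iteratively refined image reconstruction with learned attentive regularizers*, arXiv:2407.06608.

[6] S. Neumayer and F. Altekrüger, *Stability of data-dependent ridge-regularization for inverse problems*, arXiv:2406.12289.

[7] J.-M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. 34 (1973).

[8] S. Demko, W. F. Moss and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp. 43 (1984).

[9] L. Diening, J. Storn and T. Tscherpel, *On the Sobolev and $L^p$-stability of the $L^2$-projection*, arXiv:2008.01801.

[10] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl. 112 (1989).

[11] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity 5 (1989).

[12] A. Rubinstein, *Settling the complexity of computing approximate two-player Nash equilibria*, FOCS 2016; full version arXiv:1606.04550.

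[13] I. Attias, Y. Dagan, C. Daskalakis, R. Yao and M. Zampetakis, *Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method*, arXiv:2501.10884.

[14] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[15] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. 22 (1934).
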